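\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\HH}{\mathcal{H}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]

\begin{document}
\title[A short proof for the periodic fractional OU process]{A short proof of asymptotic normality for the drift estimator in a fractional Ornstein Uhlenbeck process with periodic mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Dehling, Franke and Woerner that the least squares drift estimator in a fractional Ornstein Uhlenbeck process with periodic mean is asymptotically normal at rate $n^{1-H}$. Once time is rescaled to the unit interval, the error terms vanish by dominated convergence. No ergodic theory and no asymptotics of multiple Wiener integrals are needed, and one argument covers all $H\in(1/2,1)$. The limiting covariance has rank at most one. An example shows that the covariance in the original statement has to be corrected.
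\end{abstract}
\maketitle

{\bf key words:} fractional Ornstein Uhlenbeck process, periodic mean, least squares, asymptotic normality, averaging

\section{Introduction}

An Ornstein Uhlenbeck process which reverts to a seasonal level and has long memory is described by the equation
\begin{equation}\label{SDE}
 dX_t=(L(t)-\alpha X_t)dt+\sigma dB^H_t,\qquad L(t)=\sum_{i=1}^p\mu_i\varphi_i(t).
\end{equation}
Here $B^H$ is a fractional Brownian motion with Hurst parameter $H\in(1/2,1)$, the constants $\alpha$ and $\sigma$ are positive, and $X_0=\xi_0$ is any random variable independent of $B^H$. The known functions $\varphi_1,\dots,\varphi_p$ are bounded, measurable, $1$-periodic and orthonormal in $L^2[0,1]$. Other periods reduce to this case by a linear change of time. The task is to estimate $\theta=(\mu_1,\dots,\mu_p,\alpha)^\top$ from the path of $X$ on $[0,n]$.

For Brownian noise this problem was treated in \cite{DFK}. Dehling, Franke and Woerner \cite{DFW} introduced a least squares estimator $\hat\theta_n$ for (\ref{SDE}), based on divergence integrals. Their main result, \cite[Theorem 2]{DFW}, is the asymptotic normality of $n^{1-H}(\hat\theta_n-\theta)$ for $H\in(1/2,3/4)$. We prove, for every $H\in(1/2,1)$, that
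$$ n^{1-H}(\hat\theta_n-\theta)=\sigma\,\frac{B^H_n}{n^H}\,Cm+o_P(1) $$
with an explicit matrix $C$ and an explicit vector $m$. Asymptotic normality follows because $n^{-H}B_n^H$ is standard normal.

The resulting covariance is not the one printed in \cite{DFW}. The printed formula is false in general, as we show in Section 5, so the theorem can only be proved with this correction. The error in the covariance of the periodic Wiener integrals was pointed out by Bajja, Es-Sebaiy and Viitasaari \cite{BEV}. They reproved asymptotic normality for $H<3/4$ and established strong consistency for $1/2<H<1$. Shevchenko and Tudor \cite{ST} obtained the analogous limit theorem for Rosenblatt noise and all $H\in(1/2,1)$. Their method can be adapted to Gaussian noise, so what we claim as new is the simplicity of the proof, rather than the form of the limit or the range of $H$.

The proofs in \cite{DFW,BEV,ST} have three ingredients in common. The design matrix is handled through a stationary version of the process and its ergodic properties. The integral of the random part of $X$ against the noise is controlled by the asymptotics of a fourfold singular integral, quoted from Hu and Nualart \cite{HN} for $H<3/4$ and, in \cite{ST}, from Hu, Nualart and Zhou \cite{HNZ} for $H=3/4$ and $H>3/4$. Finally, the periodic Wiener integrals are cut into periods, and the resulting double sums of covariances are evaluated asymptotically.

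None of these steps is needed. The covariance $c$ of the random part of $X$ is bounded, and $c(ns,nt)\to0$ for $s\ne t$. By dominated convergence on the unit square, this one fact replaces the first two ingredients. The third is replaced by the classical argument for Fej\'er's lemma, in which an oscillating function is tested against indicators of intervals. Apart from elementary probability, we use only the two textbook formulas (\ref{iso}) and (\ref{div}) below.

Three devices that we use already occur in \cite[Propositions 1, 6 and 7]{ST}: estimating linear time averages by their second moments, rescaling the periodic integrals to $[0,1]$, and bounding the divergence integral through the covariance of its integrand. The principle that, for $H>1/2$, a rapidly varying integrand may be replaced by its average is developed for slow-fast systems by Hairer and Li \cite{HL}. No result of these papers is used in the proof.

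Section 2 describes the mean and the covariance of $X$, and Section 3 recalls the estimator. Section 4 contains the two convergence results and deduces consistency. Asymptotic normality follows in Section 5.

\section{Some elementary facts on the model}

Put $\kappa(t):=H(2H-1)|t|^{2H-2}$. This function is locally integrable since $H>1/2$. Wiener integrals of bounded measurable functions on $[0,n]$ are jointly centered Gaussian, with
\begin{equation}\label{iso}
 \E\left[\int_0^nf\,dB^H\int_0^ng\,dB^H\right]=\int_0^n\!\!\int_0^nf(s)g(t)\kappa(t-s)\,ds\,dt=:\langle f,g\rangle_\HH .
\end{equation}
Let $\HH$ be the Hilbert space obtained by completion, and let $D$ be the Malliavin derivative. Every process $u$ in the Sobolev space $\mathbb D^{1,2}(\HH)$ has a divergence integral, and
\begin{equation}\label{div}
 \E\left[\left(\int_0^nu_t\,dB_t^H\right)^2\right]\le\E\|u\|_\HH^2+\E\|Du\|_{\HH\otimes\HH}^2 .
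\end{equation}
For deterministic $u$ this integral is the Wiener integral. See \cite[Section 5.1 and Proposition 1.3.1]{Nu} for these facts.

Equation (\ref{SDE}) is, path by path, a linear ordinary differential equation for $X-\sigma B^H$. Variation of constants gives its unique continuous solution $X_t=h(t)+Z_t$, where
$$ h(t):=\tilde h(t)+e^{-\alpha t}(\xi_0-\tilde h(0)),\qquad \tilde h(t):=\int_0^\infty e^{-\alpha s}L(t-s)\,ds $$
and
$$ Z_t:=\sigma\int_0^te^{-\alpha(t-s)}dB_s^H . $$
The function $\tilde h$ is bounded and $1$-periodic. Thus $h$ is bounded and $h(t)-\tilde h(t)\to0$ as $t\to\infty$. The process $Z$ is centered Gaussian. The following properties of its covariance are well known (cf.\ \cite{CKM,HN}), and we prove them directly.

\begin{proposition}\label{Cov}
Let $c(s,t):=\E[Z_sZ_t]$ and $v:=\sigma^2\alpha^{-2H}H\Gamma(2H)$. Then $0\le c\le v$. Moreover, $c(t,t)\to v$ as $t\to\infty$, and $c(s,t)\to0$ as $|t-s|\to\infty$.
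\end{proposition}

\begin{proof}
By (\ref{iso}),
$$ c(s,t)=\sigma^2\int_0^s\!\!\int_0^te^{-\alpha(x+y)}\kappa(t-s+x-y)\,dy\,dx\ge0 . $$
Extending both integrals to $(0,\infty)$ and substituting $z=t-s+x-y$, we obtain
$$ c(s,t)\le r(t-s),\qquad r(\tau):=\frac{\sigma^2}{2\alpha}\int_{\mathbb R}e^{-\alpha|z-\tau|}\kappa(z)\,dz . $$
Monotone convergence gives
$$ c(t,t)\uparrow r(0)=\sigma^2\alpha^{-2H}H(2H-1)\Gamma(2H-1)=v, $$
and so $c\le v$ by the Cauchy--Schwarz inequality. The function $r$ is even. Splitting its integral at $|z|=\tau/2$, we find as $\tau\to\infty$
$$ r(\tau)\le\frac{\sigma^2}{2\alpha}\left(2H(\tau/2)^{2H-1}e^{-\alpha\tau/2}+\frac2\alpha\,\kappa(\tau/2)\right)\longrightarrow0 . $$
This proves the last claim.
\end{proof}

\section{The estimator and its error}

With $F_t:=(\varphi_1(t),\dots,\varphi_p(t),-X_t)^\top$, equation (\ref{SDE}) reads $dX_t=F_t^\top\theta\,dt+\sigma dB_t^H$. The least squares estimator of \cite{DFW} is
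$$ \hat\theta_n:=Q_n^{-1}\int_0^nF_t\,dX_t,\qquad Q_n:=\int_0^nF_tF_t^\top dt . $$
The integral against $dX$ is defined by inserting the equation and reading the $dB^H$ part as a divergence integral. Hence
\begin{equation}\label{error}
 \hat\theta_n-\theta=\sigma Q_n^{-1}R_n,\qquad R_n:=\int_0^nF_t\,dB_t^H .
\end{equation}
On the event that $Q_n$ is singular, $\hat\theta_n$ and $Q_n^{-1}$ may be given any value. Proposition \ref{Matrix} shows that the probability of this event tends to zero.

The initial value is independent of $B^H$ and acts as a constant in the divergence integral, that is, $\int_0^n\xi_0e^{-\alpha t}dB_t^H=\xi_0\int_0^ne^{-\alpha t}dB_t^H$. If $\xi_0$ is not square integrable, this identity is the definition. A convergence in probability which holds for every constant initial value therefore holds for arbitrary $\xi_0$: condition on $\xi_0$ and apply dominated convergence to the conditional probabilities. \emph{In the proofs of Section 4 we may thus take $\xi_0$, and with it $h$, to be deterministic.}

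The limits will be expressed through
$$ \bar\varphi_i:=\int_0^1\varphi_i(t)\,dt,\qquad \bar h:=\int_0^1\tilde h(t)\,dt,\qquad \Lambda_i:=\int_0^1\varphi_i(t)\tilde h(t)\,dt . $$
We write $\bar\varphi$ and $\Lambda$ for the corresponding vectors in $\mathbb R^p$, and we put
$$ b:=\int_0^1\tilde h(t)^2dt+v,\qquad \gamma:=(b-|\Lambda|^2)^{-1}. $$
Bessel's inequality gives $b-|\Lambda|^2\ge v>0$. Finally, let
$$ m:=\begin{pmatrix}\bar\varphi\\-\bar h\end{pmatrix},\qquad
 Q:=\begin{pmatrix}I_p&-\Lambda\\-\Lambda^\top&b\end{pmatrix},\qquad
 C:=\begin{pmatrix}I_p+\gamma\Lambda\Lambda^\top&\gamma\Lambda\\ \gamma\Lambda^\top&\gamma\end{pmatrix}. $$
Multiplying out shows that $C=Q^{-1}$. None of these quantities depends on $\xi_0$.

\section{Consistency of the least squares estimator}

\begin{theorem}\label{Consistency}
If $H\in(1/2,1)$, then $\hat\theta_n\to\theta$ in probability.
\end{theorem}

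\begin{proof}
We have $n^{-1}B_n^H\to0$ in $L^2$. The next two propositions therefore give $n^{-1}R_n\to0$ and $nQ_n^{-1}\to C$ in probability. Now use (\ref{error}).
\end{proof}

\begin{proposition}\label{Vector}
As $n\to\infty$, $n^{-H}(R_n-B_n^Hm)\to0$ in probability.
\end{proposition}

\begin{proof}
We have $R_n-B_n^Hm=\int_0^n(F_t-m)\,dB_t^H$. Up to sign, each component $u$ of $F-m$ is either $g$ with $g=\varphi_i-\bar\varphi_i$, or $g+Z$ with $g=h-\bar h$. In both cases $g$ is bounded and deterministic, and
\begin{equation}\label{mean}
 \frac1T\int_0^Tg(t)\,dt\longrightarrow0\qquad\mbox{as }T\to\infty .
\end{equation}

Consider $u=g+Z$. The variable $Z_t$ is the Wiener integral of $k_t(x):=\sigma e^{-\alpha(t-x)}1_{[0,t]}(x)$. The kernel $k$ is deterministic and bounded on $[0,n]^2$, so $u\in\mathbb D^{1,2}(\HH)$ and $Du=k$. Since $\langle k_s,k_t\rangle_\HH=c(s,t)$,
$$ \|Du\|^2_{\HH\otimes\HH}=\int_0^n\!\!\int_0^nc(s,t)\kappa(t-s)\,ds\,dt . $$
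Also $\E[u_su_t]=g(s)g(t)+c(s,t)$. We insert both identities into (\ref{div}) and rescale time, using $\kappa(nt)=n^{2H-2}\kappa(t)$. This gives
\begin{multline}\label{key}
 \E\left[\left(n^{-H}\int_0^nu_t\,dB_t^H\right)^2\right]\\
 \le\int_0^1\!\!\int_0^1\big(g(ns)g(nt)+2c(ns,nt)\big)\kappa(t-s)\,ds\,dt .
\end{multline}
For $u=g$ the same bound follows from (\ref{iso}), as $c\ge0$.

The function $\kappa(t-s)$ is integrable on the unit square. Hence the contribution of $c$ to (\ref{key}) tends to zero, by Proposition \ref{Cov} and dominated convergence.

For the contribution of $g$, note that
$$ \int_0^1g(ns)w(s)\,ds\longrightarrow0\qquad\mbox{for every }w\in L^1[0,1] . $$
Indeed, for $w=1_{[0,a]}$ this is (\ref{mean}). Such indicators span a dense subspace of $L^1[0,1]$, and the integral is at most $\|g\|_\infty\|w\|_1$ in absolute value. Taking $w(s)=\kappa(t-s)$, we see that $g(nt)\int_0^1g(ns)\kappa(t-s)\,ds\to0$ for each $t\in[0,1]$. These functions of $t$ are bounded by $\|g\|_\infty^2\int_{-1}^1\kappa(z)\,dz$, so their integrals over $[0,1]$ tend to zero as well.
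\end{proof}

\begin{proposition}\label{Matrix}
As $n\to\infty$, $n^{-1}Q_n\to Q$ in probability. Consequently, $Q_n$ is invertible with probability tending to one, and $nQ_n^{-1}\to C$ in probability.
\end{proposition}

\begin{proof}
For bounded measurable $f$ we have
$$ \E\left[\left(\frac1n\int_0^nf(t)Z_t\,dt\right)^2\right]\le\|f\|_\infty^2\int_0^1\!\!\int_0^1c(ns,nt)\,ds\,dt . $$
Since $Z$ is centered Gaussian, $\Cov(Z_s^2,Z_t^2)=2c(s,t)^2$, and so
$$ \Var\left(\frac1n\int_0^nZ_t^2\,dt\right)=2\int_0^1\!\!\int_0^1c(ns,nt)^2\,ds\,dt . $$
Both right hand sides tend to zero, by Proposition \ref{Cov} and dominated convergence. As $\E[Z_t^2]\to v$, it follows that $n^{-1}\int_0^nZ_t^2dt\to v$ in $L^2$. Now write $X=h+Z$, take $f=\varphi_i$ and $f=h$, and recall that $h-\tilde h\to0$. We obtain, in $L^2$,
$$ \frac1n\int_0^n\varphi_i(t)X_t\,dt\longrightarrow\Lambda_i,\qquad \frac1n\int_0^nX_t^2\,dt\longrightarrow b . $$
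The remaining block of $n^{-1}Q_n$ equals $I_p$ by orthonormality. The last assertions hold because inversion is defined and continuous near $Q$.
\end{proof}

\section{Asymptotic normality of the least squares estimator}

\begin{theorem}\label{Normality}
Let $H\in(1/2,1)$ and $N_n:=n^{-H}B_n^H$. Then
$$ n^{1-H}(\hat\theta_n-\theta)-\sigma N_nCm\longrightarrow0\qquad\mbox{in probability.} $$
In particular,
$$ n^{1-H}(\hat\theta_n-\theta)\stackrel{\mathcal D}{\longrightarrow}\mathcal N(0,\sigma^2C\Sigma C),\qquad \Sigma:=mm^\top . $$
\end{theorem}

We first comment on the limit and compare it with the earlier statements. It is concentrated on the multiples of
$$ Cm=\begin{pmatrix}\bar\varphi+\beta\Lambda\\ \beta\end{pmatrix},\qquad \beta:=\gamma(\Lambda^\top\bar\varphi-\bar h). $$
If the constant function lies in the span of the $\varphi_i$, then $\bar h=\Lambda^\top\bar\varphi$. In that case $\beta=0$, and the error in estimating $\alpha$ is $o_P(n^{H-1})$.

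The formula printed in \cite[Theorem 2]{DFW} differs from ours in two places. First, the off-diagonal blocks of $C$ have the opposite sign there, which does not give the inverse of $Q$ unless $\Lambda=0$. The inverse appears with the correct signs in \cite[proof of Proposition 3.2]{SW}. Second, in place of $\Sigma$ it has the covariance matrix $\Sigma_0$ of the integral over a single period,
$$ \int_0^1(\varphi_1(t),\dots,\varphi_p(t),-\tilde h(t))^\top dB_t^H . $$
The computation in the proof of \cite[Theorem 3]{BEV} leads to $mm^\top$, although the statement in that preprint changes only the upper left block of $\Sigma_0$.

To see that the printed formula fails, take $p=1$ and $\mu_1=0$, and let $\varphi_1$ equal $1$ on $[0,1/2)$ and $-1$ on $[1/2,1)$. Then $\tilde h=0$, $\Lambda=0$ and $m=0$. Theorem \ref{Normality} shows that $n^{1-H}(\hat\theta_n-\theta)\to0$ in probability. The formula with $\Sigma_0$, with either sign in $C$, would give the first coordinate the limiting variance
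$$ \sigma^2\,\Var\big(2B^H_{1/2}-B^H_1\big)=\sigma^2(2^{2-2H}-1)>0 . $$

\begin{proof}[Proof of Theorem \ref{Normality}]
When $Q_n$ is invertible, (\ref{error}) shows that the difference in the theorem equals
$$ \sigma\,nQ_n^{-1}\big(n^{-H}R_n-N_nm\big)+\sigma N_n\big(nQ_n^{-1}-C\big)m . $$
Each $N_n$ is standard normal. Both terms therefore tend to zero in probability, by Propositions \ref{Vector} and \ref{Matrix}. As $C$ is symmetric, $\sigma N_nCm$ has the law $\mathcal N(0,\sigma^2C\Sigma C)$ for every $n$. Slutsky's lemma completes the proof.
\end{proof}

\end{document}
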